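# How Large a Ball Does Broximal Alignment Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Broximal Alignment, introduced by Gruntkowska et al. (2026), guarantees that the Ball Proximal Point Method (BPM) finds a global minimizer of a non-convex function. The condition depends on a radius and is known mainly through sufficient conditions. We ask at which radii a given continuous function is aligned. These radii form a half-line, possibly empty. Its endpoint lies between $w$ and $2w$, where $w$ measures the widest barrier in the landscape, and both constants are sharp. The proof shows that alignment at a *single* radius forces the function to have the same minimum as a star-quasiconvex function on every ball of that radius. We then determine exactly which sets can be the minimizers of an aligned function. Outside degenerate cases, phase retrieval, matrix factorization and bias-free ReLU regression are aligned at *no* radius. For separable functions of Rastrigin type, the threshold is $(\tau+o(1))\sqrt d$, with an explicit formula for $\tau$.

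## 1 Introduction

Global minimization of non-convex functions is NP-hard in general (Murty & Kabadi, 1987), so useful global guarantees rest on structural assumptions. Most of these assumptions forbid suboptimal local minima. Broximal Alignment (Gruntkowska et al., 2026) permits them, because it constrains only the minimizers of the objective over balls of a fixed radius. Since the definition refers to the output of an oracle, it is hard to see which landscapes satisfy it.

### 1.1 Limitations of Sufficient Conditions

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where, throughout the paper, $f:\mathbb R^d\to\mathbb R$ is continuous and has a nonempty set of minimizers $\mathcal X_f$. We write $f_\star$ for its minimum.

Several classes of generalized convex functions are known to be aligned at every radius, but none of them allows suboptimal local minima. A function with such minima needs a radius bounded away from zero. One might expect a large enough radius always to work, as Gruntkowska et al. (2026, Section 5) suggest. This is true on a bounded domain. On $\mathbb R^d$, however, arbitrarily large balls can miss $\mathcal X_f$, and each of them imposes a constraint. This leads to our question:

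> *At which radii is a given function aligned, and what feature of its landscape decides the answer?*

### 1.2 Ball Proximal Point Method and Broximal Alignment

For a symmetric positive definite matrix $\mathbf X$, let $\langle x,y\rangle_{\mathbf X}=x^\top\mathbf Xy$, and let $\mathcal B_{\mathbf X}(x,t)$ be the corresponding ball with center $x$ and radius $t>0$. Balls are closed unless stated otherwise. We drop the subscript when $\mathbf X=\mathbf I$. BPM (Gruntkowska et al., 2025; see also Carmon et al., 2020) iterates
$$x_{k+1}\in\operatorname{brox}^t_f(x_k),\qquad \operatorname{brox}^t_f(x):=\operatorname*{arg\,min}_{z\in\mathcal B_{\mathbf X}(x,t)}f(z).$$

We call $f$ *$t$-aligned about $x_\star\in\mathcal X_f$* if
$$\langle x-u,\,x_\star-u\rangle_{\mathbf X}\le0\quad\text{for all }x\in\mathbb R^d\text{ and }u\in\operatorname{brox}^t_f(x)\setminus\mathcal X_f.\tag{A1}$$
The class $\mathcal F^{\rm BA}_{\mathbf X}(t)$ of Gruntkowska et al. (2026) requires (A1) for some $x_\star$, together with
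$$\operatorname{brox}^t_f(x)=\{x\}\implies x\in\mathcal X_f.\tag{A2}$$
They prove that on this class BPM, with suitable tie-breaking, terminates in $O(1+\|x_0-x_\star\|^2_{\mathbf X}/t^2)$ steps.

## 2 Contributions

▷ **A threshold radius.** Alignment passes to every larger radius and, after an explicit enlargement, to every other geometry. Condition (A2) is redundant (Theorem 3.1).

▷ **Structure of aligned functions.** Every run of BPM on an aligned function is also a run on a star-quasiconvex function (Theorem 4.1). The threshold equals the size of the widest barrier, up to a sharp factor of two (Theorem 4.2).

▷ **Objectives that no radius aligns.** We characterize the possible minimizer sets (Theorem 5.1). It follows that common symmetries of learning problems rule out alignment at every radius (Theorems 5.2 and 5.4).

▷ **Dependence on the dimension.** We find the threshold for Rastrigin-type sums, including its leading constant (Theorem 5.6).

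Section 3 introduces the threshold, Section 4 develops the structure theory, and Section 5 applies it. Sections 6 and 7 discuss consequences. Proofs of the numbered results are in the Appendix.

## 3 Alignment Beyond Generalized Convexity

The closest earlier work is Gruntkowska et al. (2026). They prove alignment at every radius for strictly quasiconvex, pseudoconvex and quasar convex functions, and under the aiming condition with a unique minimizer. They also treat $|x|+10\sin x$ on the line. Later work sharpens the rates of BPM (Richtárik & Li, 2026) and allows inexact steps (Abdikarimova et al., 2026), in both cases for convex objectives. We know of no earlier converse to these sufficient conditions.

Our converse involves *star-quasiconvex* functions, which are nondecreasing along every ray from $x_\star$ (Khanh & Lara, 2025). Detecting star-shaped sets through nearest points goes back to Krasnosel'skii (1946); see also Borwein (1978). We use that idea in the manner of the flow-invariance theorems of Bony (1969) and Brezis (1970). Here only balls of one radius are available, and the sublevel sets of $f$ may even be disconnected.

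### 3.1 The Alignment Radius

**Theorem 3.1.** Let $f$ be $t$-aligned about $x_\star$ in the geometry $\mathbf X$.

(i) Condition (A2) holds, so $f\in\mathcal F^{\rm BA}_{\mathbf X}(t)$.

(ii) Let $\mathbf Y$ be symmetric positive definite, and let $m\le M$ be the extreme eigenvalues of $\mathbf X^{-1}\mathbf Y$. Then $f$ is $s$-aligned about $x_\star$ in the geometry $\mathbf Y$ for every $s\ge tM/\sqrt m$.

Taking $\mathbf Y=\mathbf X$ shows that alignment is monotone in the radius. Gruntkowska et al. (2026, Appendix D) show that (A1) is not monotone for a function with a five-point domain, and they propose a stronger uniform condition to restore monotonicity. For our functions no strengthening is needed.

From now on $\mathbf X=\mathbf I$.

**Definition 3.2 (Alignment radius).** With $\inf\emptyset=\infty$, set
$$t_\star(f,x_\star):=\inf\{t>0:\ f\text{ is }t\text{-aligned about }x_\star\},\qquad t_\star(f):=\inf_{x_\star\in\mathcal X_f}t_\star(f,x_\star).$$

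By Theorem 3.1, $f\in\mathcal F^{\rm BA}_{\mathbf I}(t)$ for all $t>t_\star(f)$. If $t_\star(f)=\infty$, then $f\notin\mathcal F^{\rm BA}_{\mathbf X}(t)$ for every $t$ and every $\mathbf X$.

## 4 Structure Theory

Fix $t>0$ and $x_\star\in\mathcal X_f$, and define
$$F(x):=\min_{\mathcal B(x,t)}f,\qquad h(x):=\inf_{c\ge1}f\big(x_\star+c(x-x_\star)\big).$$
Here $F$ is the ball envelope of Gruntkowska et al. (2025), and $h$ is the largest function below $f$ that is star-quasiconvex about $x_\star$.

**Theorem 4.1.** Let $f$ be $t$-aligned about $x_\star$.

(i) If $z\in\mathcal B(x_\star,t)$ and $x\in[y,z]$, then $F(x)\le F(y)$.

(ii) For every $x$, we have $\min_{\mathcal B(x,t)}f=\min_{\mathcal B(x,t)}h$ and $\operatorname{brox}^t_f(x)\subseteq\operatorname{brox}^t_h(x)$.

(iii) If the interior of $\mathcal B(x,t)$ meets $[x_\star,v]$ and $\langle x-v,x_\star-v\rangle>0$, then $F(x)<f(v)$ or $F(x)=f_\star$.

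Conversely, (iii) implies that $f$ is $t$-aligned about $x_\star$.

Thus an aligned function is a star-quasiconvex function plus a nonnegative term that changes no ball minimum. Condition (A1) compares points within one ball, whereas the conclusion compares points at any distance:
$$\mathcal B(x,t)\cap[x_\star,v]\ne\emptyset\implies F(x)\le f(v).\tag{1}$$
This identifies the obstacle to alignment.

**Definition (Barrier).** A ball $\mathcal B$ disjoint from $\mathcal X_f$ is a *barrier* for $x_\star$ if there is a point $v\notin\mathcal B$ such that $[x_\star,v]$ meets the interior of $\mathcal B$ and $f(v)\le\min_{\mathcal B}f$. Let $w(f,x_\star)$ be the supremum of the radii of barriers, or $0$ if there are none.

Seen from $x_\star$, a barrier hides a point that is at least as good as everything inside it.

**Theorem 4.2.** For every $x_\star\in\mathcal X_f$,
$$\boxed{w(f,x_\star)\le t_\star(f,x_\star)\le2\,w(f,x_\star).}$$
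Both bounds are attained.

**Corollary 4.3.** The function $f$ is aligned about $x_\star$ at every radius if and only if it is star-quasiconvex about $x_\star$ and all its local minimizers are global.

For continuous functions on $\mathbb R^d$, this contains the four sufficient conditions recalled in Section 3.

## 5 Unpacking the Alignment Radius

### 5.1 Toy Examples

The first two examples, with $d=1$ and $x_\star=0$, prove that Theorem 4.2 is sharp.

**Example 1.** Let $f(x)=\operatorname{dist}(x,\{0,2\})$. Every ball inside $(0,2)$ is a barrier, so $w\ge1$. A ball of radius $1$ that misses $\{0,2\}$ lies outside $[0,2]$, and (A1) holds for it. Hence $t_\star=w=1$.

**Example 2.** Let $f(x)=\min\{|x|,1\}+\max\{|x|-3,0\}$. Barriers lie in the flat parts, so $w\le1$. For $t<2$, the pair $x=1+t$, $u=\min\{3,1+2t\}$ violates (A1). Hence $w=1$ and $t_\star=2$.

**Example 3.** Let $f(x)=(x_1^2-1)^2+x_2^2$. For every $t$, the ball $\mathcal B((0,t),t)$ meets the segment between the two minimizers and contains neither. By (1), $t_\star(f)=\infty$.

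### 5.2 Sets of Minimizers

**Theorem 5.1.** Let $\mathcal C\subseteq\mathbb R^d$ be closed and $x_\star\in\mathcal C$.

(i) There is a continuous $f$ with $\mathcal X_f=\mathcal C$ that is $t$-aligned about $x_\star$ if and only if
$$\text{every ball of radius }t\text{ that meets }\textstyle\bigcup_{a\in\mathcal C}[x_\star,a]\text{ also meets }\mathcal C.\tag{2}$$

(ii) Let $d\ge2$ and $2\le|\mathcal C|<\infty$. Then (2) holds for some $t$ if and only if $x_\star$ is an interior point of $\operatorname{conv}\mathcal C$.

In particular, for $d\ge2$, a continuous aligned function has either one global minimizer or at least $d+2$. The discontinuity in the two-minimizer example of Gruntkowska et al. (2026, Example 2) is therefore unavoidable in these dimensions.

### 5.3 Symmetry and Weight Decay

Curved sets of minimizers are known to obstruct local convexity (Liu et al., 2022). They can also obstruct alignment, however large the radius.

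**Theorem 5.2.** Split the coordinates into two nonempty blocks, $x=(x',x'')$. Suppose that $\|x'\|$ and $\|x''\|$ are both constant on $\mathcal X_f$. Then either $\mathcal X_f$ is a single point or $t_\star(f)=\infty$.

**Corollary 5.3.**

(i) Let $\mathcal X_f=\{U:UU^*=A\}$, where $A\ne0$ and $U$ ranges over real or complex $n\times r$ matrices with $n\ge2$. Then $t_\star(f)=\infty$.

(ii) Let $\ell$ be any continuous function that is bounded below. Split $x$ into $J\ge2$ nonempty blocks and set
$$f_\lambda(x)=\ell(x)+\sum_{j=1}^J\lambda_j\|x^{(j)}\|^2.$$
For almost every $\lambda\in(0,\infty)^J$, either $f_\lambda$ has a unique minimizer or $t_\star(f_\lambda)=\infty$.

Part (i) covers symmetric matrix factorization and, for $r=1$, identifiable phase retrieval. In part (ii), take the blocks to be the layers of a fully connected network. Permuting the neurons of a hidden layer preserves $f_\lambda$. So for almost every layerwise weight decay, alignment requires the optimal network to have identical neurons within each hidden layer.

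### 5.4 Homogeneous Models

Without regularization, rescaling symmetry has the same effect.

**Theorem 5.4.** Let $f(W,a)=\ell(\Phi(W)a)$, where $\ell$ is continuous with bounded sublevel sets. Assume that $\Phi$ is continuous and matrix-valued, and that for some $k>0$ it satisfies $\Phi(cW)=c^k\Phi(W)$ for all $c>0$. If $f$ attains its minimum and $f_\star<\ell(0)$, then $t_\star(f)=\infty$.

This covers asymmetric matrix factorization, sensing and completion under the squared loss. It also covers squared-loss training of bias-free ReLU networks with at least one hidden layer, where $a$ is the last layer and $W$ collects the others. The condition $f_\star<\ell(0)$ says only that the zero predictor is not optimal.

### 5.5 A Unique Minimizer

When one minimizer is separated in value from its competitors, a large radius does work.

**Proposition 5.5.** Let $f$ be differentiable, with $f(x)\le f_\star+\frac L2\|x-x_\star\|^2$ for all $x$. Suppose that every $u\ne x_\star$ with $\langle\nabla f(u),u-x_\star\rangle\le0$ satisfies $\|u-x_\star\|\le R$ and $f(u)\ge f_\star+\Delta$, where $\Delta>0$. Then
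$$t_\star(f)\le R^2\sqrt{L/(8\Delta)}.$$

Such constants exist for $f_\lambda$ if $\ell$ is $C^2$ with bounded gradient and the minimizer is unique and nondegenerate. This is a partial converse to Corollary 5.3(ii).

### 5.6 Separable Sums

Let $\phi:\mathbb R\to\mathbb R$ be continuous with a unique minimizer. Translate so that the minimizer is $0$ and $\phi(0)=0$, and put $f_d(x)=\sum_{i=1}^d\phi(x_i)$.

When $\phi'$ is Lipschitz, let $\kappa(s)$ be the least $K\ge0$ such that
$$\phi(s+r)\ge\phi(s)+\phi'(s)r-\tfrac K2r^2\quad\text{for all }r\in\mathbb R.$$

**Theorem 5.6.** Suppose that $\phi$ is not star-quasiconvex.

(i) There is $c>0$ such that $t_\star(f_d)\ge c\sqrt d$ for all $d$.

(ii) Suppose also that $\phi'$ is $L$-Lipschitz, that $|\phi'(s)-\mu s|\le G$ for some $\mu,G>0$ and all $s$, and that $s\phi'(s)>0$ for all small $s\neq0$. Then
$$\lim_{d\to\infty}\frac{t_\star(f_d)}{\sqrt d}=\tau:=\sup\left\{\frac{\sqrt{\mathbb E[\phi'(Z)^2]}}{\max\kappa(Z)}\ :\ \mathbb E[Z\phi'(Z)]<0\right\}\in(0,\infty).$$
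The supremum is over finitely supported random variables $Z$, and the maximum is over the support of $Z$.

Part (i) applies to $|s|+10\sin s$. Part (ii) applies to the Rastrigin function, where $\phi(s)=s^2+10(1-\cos2\pi s)$.

## 6 Practical Considerations

Theorem 3.1 makes it safe to overestimate the radius: the convergence theorem of Gruntkowska et al. (2026) applies at every $t>t_\star(f)$.

The threshold can nevertheless be large. If the Rastrigin function is initialized in a cube of fixed side length around the origin, alignment requires a radius that is at least a constant fraction of the initial distance. The convergence theorem then applies only when its bound is a constant number of steps.

Our negative results concern the global condition (A1). They do not say that BPM fails from a given starting point.

## 7 Summary and Outlook

For continuous objectives, Broximal Alignment has a threshold radius, which the widest barrier determines within a factor of two. Above the threshold, the objective shares its ball minima with a star-quasiconvex function. The threshold grows like $\sqrt d$ for Rastrigin-type sums and is infinite for several standard symmetric models. An alignment theory for those models must relax (A1), for example by restricting it to a trajectory or by letting the reference minimizer vary.

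# Appendix

## A Facts and Lemmas

**Fact A.1 (First-order optimality).** If $f$ is differentiable and $u\in\operatorname{brox}^t_f(x)$, then $\nabla f(u)=K(x-u)$ for some $K\ge0$. One can take $K=0$ if $\|x-u\|<t$.

The next lemma is the ellipsoidal case of Blaschke's (1916) rolling theorem, extended to interior points.

**Lemma A.2.** Let $m\mathbf I\preceq\mathbf Y\preceq M\mathbf I$ with $m>0$, let $s\ge tM/\sqrt m$, and put $E=\mathcal B_{\mathbf Y}(x,s)$. For every $u\in E\setminus\{x\}$ there is $y$ such that $u\in\mathcal B(y,t)\subseteq E$ and $y-u$ is a positive multiple of $\mathbf Y(x-u)$.

*Proof.* Write $u=(1-\theta)x+\theta b$ with $b\in\partial E$ and $\theta\in(0,1]$. Put $g=\mathbf Y(x-b)$ and $p=b+tg/\|g\|$. Then $\|g\|\ge s\sqrt m\ge tM$.

Every $z\in\mathcal B(p,t)$ satisfies $\|z-b\|^2\le2t\langle z-b,g\rangle/\|g\|$. Therefore
$$\|z-x\|_{\mathbf Y}^2=s^2-2\langle z-b,g\rangle+\|z-b\|^2_{\mathbf Y}\le s^2-\Big(\frac{\|g\|}{t}-M\Big)\|z-b\|^2\le s^2.$$
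So $\mathcal B(p,t)\subseteq E$. Also $\mathcal B(x,t)\subseteq E$, since $t\sqrt M\le s$. By convexity of $E$, the point $y=(1-\theta)x+\theta p=u+\theta tg/\|g\|$ has the required properties. ∎

## B Proof of Theorem 3.1

After a linear change of variables, we may assume $\mathbf X=\mathbf I$.

(i) Suppose that $\operatorname{brox}^t_f(x)=\{x\}$ and $x\notin\mathcal X_f$. Let $y_j=x+(x_\star-x)/j$ and $u_j\in\operatorname{brox}^t_f(y_j)$. For large $j$ we have $x\in\mathcal B(y_j,t)$. Since $\langle y_j-x,x_\star-x\rangle>0$, (A1) gives $x\notin\operatorname{brox}^t_f(y_j)$. Hence $f(u_j)<f(x)$, which forces $\|u_j-x\|>t$.

As $y_j\to x$, a limit point $u$ of $(u_j)$ satisfies $\|u-x\|=t$ and $f(u)\le f(x)$. It is a second element of $\operatorname{brox}^t_f(x)$, a contradiction.

(ii) Let $u\notin\mathcal X_f$ minimize $f$ over $\mathcal B_{\mathbf Y}(x,s)$. If $u=x$, there is nothing to prove. Otherwise take $y$ from Lemma A.2. Then $u\in\operatorname{brox}^t_f(y)$, so $\langle y-u,x_\star-u\rangle\le0$. This is equivalent to $\langle x-u,x_\star-u\rangle_{\mathbf Y}\le0$. ∎

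## C Proofs for Section 4

Translate so that $x_\star=0$. The inequality in (A1) becomes $\langle x-u,u\rangle\ge0$.

### C.1 Proof of Theorem 4.1

(i) Fix $\alpha>F(y)$. Put $S=\{f\le\alpha\}$ and $\delta=\operatorname{dist}(\cdot,S)$, so that $\delta(y)\le t$.

Let $q$ be any point with $\delta(q)>t$. Let $u$ be a point of $S$ nearest to $q$, and put $n=(q-u)/\delta(q)$. Since $u\in\partial S$, we have $f(u)=\alpha>f_\star$. Apart from $u$, the ball $\mathcal B(u+tn,t)$ lies in the interior of $\mathcal B(q,\delta(q))$, where $f>\alpha$. Hence $u\in\operatorname{brox}^t_f(u+tn)$, and (A1) gives $\langle n,u\rangle\ge0$. Consequently
$$\langle n,z-q\rangle=\langle n,z\rangle-\langle n,u\rangle-\delta(q)\le t-\delta(q)<0.$$
Every sufficiently short move from $q$ toward $z$ therefore strictly decreases the distance to $u$, and hence strictly decreases $\delta$.

Suppose now that $\delta(x)>t$. Choose $c\in(t,\delta(x))$, and let $q$ be the last point on the segment from $y$ to $x$ with $\delta(q)=c$. Then $\delta>c$ on $(q,x]$, contradicting the previous paragraph. Thus $\delta(x)\le t$, that is, $F(x)\le\alpha$. Let $\alpha\downarrow F(y)$.

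(ii) Let $p\in\mathcal B(x,t)\cap[0,v]$ and $e=x-p$. Then $\|e\|\le t$ and $x\in[e+v,e]$. By (i), $F(x)\le F(e+v)\le f(v)$, which proves (1). Taking $v=cp$ with $c\ge1$ gives $F(x)\le h(p)$ for every $p\in\mathcal B(x,t)$. If $u\in\operatorname{brox}^t_f(x)$, then also $h(u)\le f(u)=F(x)$. Both claims follow.

(iii) Let $\theta v$ be the point of $[0,v]$ nearest to $x$, and put $e=x-\theta v$. The hypotheses give $\|e\|<t$ and $\langle x,v\rangle<\|v\|^2$. Hence $v\ne0$, $\theta<1$ and $\langle e,v\rangle\le0$.

Choose $\sigma\in(\theta,1)$ with $\|e\|+(1-\sigma)\|v\|\le t$, and put $y=e+\sigma v$. Then $v\in\mathcal B(y,t)$ and $\langle y-v,v\rangle<0$. By (A1), $v\notin\operatorname{brox}^t_f(y)\setminus\mathcal X_f$. So $F(y)<f(v)$ or $F(y)=f_\star$. Since $x\in[y,e]$, part (i) gives $F(x)\le F(y)$, and (iii) follows.

For the converse, let $(x,u)$ violate (A1). A short move from $u$ toward $0$ decreases the distance to $x$, so $[0,u]$ meets the interior of $\mathcal B(x,t)$. Since $F(x)=f(u)>f_\star$, (iii) fails for $v=u$. ∎

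### C.2 Proof of Theorem 4.2

*Lower bound.* Let $f$ be $t$-aligned, and suppose that $\mathcal B(x,r)$ is a barrier with $r\ge t$ and hidden point $v$. The segment $[0,v]$ meets the ball while $v$ lies outside it. So $v$ is not the point of the segment nearest to $x$, which means $\langle x-v,-v\rangle>0$. By Theorem 3.1, $f$ is $r$-aligned. Theorem 4.1(iii) at radius $r$ now contradicts the definition of a barrier. Hence $w\le t$.

*Upper bound.* Let $(x,u)$ violate (A1) at radius $t$. Then $\mathcal B(x,t)$ misses $\mathcal X_f$. The quadratic $q(c)=\|cu-x\|^2$ is minimized at $c_1=\langle x,u\rangle/\|u\|^2<1$, and
$$q(0)>t^2\ge q(1)>q(c_1).$$
Hence $c_1>0$, and $q(c_0)=t^2$ for some $c_0\in(0,c_1)$.

Let $\mathcal B'$ be the ball with diameter $[x,c_0u]$. It has radius $t/2$ and lies in $\mathcal B(x,t)$, so $f\ge f(u)>f_\star$ on it. A point $cu$ belongs to $\mathcal B'$ exactly when
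$$\langle cu-x,\,cu-c_0u\rangle=(c-c_0)(c-c_1)\|u\|^2\le0,$$
and it is interior when the inequality is strict. Thus $[0,u]$ meets the interior of $\mathcal B'$, while $u\notin\mathcal B'$. So $\mathcal B'$ is a barrier, and $t\le2w$.

Examples 1 and 2 give sharpness. ∎

### C.3 Proof of Corollary 4.3

By Theorems 3.1 and 4.2, alignment at every radius is equivalent to the absence of barriers.

If $f(p)>f(v)$ for some $p\in[0,v]$, then a small ball around $p$ is a barrier. If $v$ is a non-global local minimizer, then a small ball centered on $[0,v)$, close to $v$ but not containing it, is a barrier.

Conversely, let $f$ be star-quasiconvex, and let $\mathcal B$ be a barrier with hidden point $v$. Any $p\in[0,v]\cap\operatorname{int}\mathcal B$ satisfies $f(p)\le f(v)\le\min_{\mathcal B}f$. It is therefore a non-global local minimizer. ∎

## D Proofs for Section 5

An open ball of radius greater than $t$ is a union of closed balls of radius $t$. Hence (2) implies that
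$$\text{an open ball of radius}>t\text{ that misses }\mathcal C\text{ misses }[x_\star,a]\text{ for all }a\in\mathcal C.\tag{3}$$

### D.1 Proof of Theorem 5.1

Take $x_\star=0$.

(i) Necessity is (1) with $v\in\mathcal X_f$.

For sufficiency, let $f=\operatorname{dist}(\cdot,\mathcal C)$, and consider $x$ with $\delta:=f(x)>t$. The minimum of $f$ on $\mathcal B(x,t)$ is $\delta-t$. Let $u$ attain it, and let $a\in\mathcal C$ be nearest to $u$. Then
$$\delta\le\|x-a\|\le\|x-u\|+\|u-a\|\le\delta.$$
So $a$ is nearest to $x$. Moreover, $x-u=tn$ and $u-a=(\delta-t)n$, where $n=(x-a)/\delta$. Therefore $\langle x-u,u\rangle=t(\langle n,a\rangle+\delta-t)$, and (A1) follows once we know that
$$\langle x-a,a\rangle\ge0.\tag{4}$$
If (4) failed, $[0,a]$ would enter the open ball of radius $\delta$ around $x$. This contradicts (3).

(ii) Suppose that $0$ is not interior to $\operatorname{conv}\mathcal C$. Then some supporting hyperplane contains $0$ and another point $a\in\mathcal C$. Indeed, if the hull is full-dimensional, take a facet through $0$, which has at least $d\ge2$ vertices. Otherwise take a hyperplane containing $\mathcal C$. Pick $p\in[0,a]\setminus\mathcal C$. Every ball tangent to the hyperplane at $p$ from the outer side misses $\mathcal C$, so (2) fails for all $t$.

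Conversely, let $\mathcal B(0,r)\subseteq\operatorname{conv}\mathcal C\subseteq\mathcal B(0,R)$ and $t=R^2/r$. Take $x$ and $a$ as in (i). Since $\|x\|>t$, some $b\in\mathcal C$ has $\langle x,b\rangle\ge r\|x\|\ge R^2$. From $\|x-a\|\le\|x-b\|$ we get
$$2\langle x,a\rangle-\|a\|^2\ge2\langle x,b\rangle-\|b\|^2\ge R^2\ge\|a\|^2,$$
which is (4). So $\operatorname{dist}(\cdot,\mathcal C)$ is $t$-aligned, and (2) follows from (i). ∎

### D.2 Proof of Theorem 5.2

Suppose that $f$ is $t$-aligned about $x_\star$ and has at least two minimizers. Define
$$\psi(n):=\sup_{a\in\mathcal X_f\setminus\{x_\star\}}\frac{\langle n,a-x_\star\rangle}{\|a-x_\star\|^2}.$$
All minimizers have the same norm, so $\langle x_\star,a-x_\star\rangle=-\frac12\|a-x_\star\|^2$ on $\mathcal X_f$. Hence
$$\psi(n-cx_\star)=\psi(n)+c/2\qquad(c\in\mathbb R).\tag{5}$$

We first find $n\notin\mathbb Rx_\star$ with $\psi(n)$ finite. If both blocks of $x_\star$ are nonzero, take $n=(x_\star',0)$. Then $\langle n,a-x_\star\rangle=-\frac12\|a'-x_\star'\|^2$, so $\psi(n)\in[-\frac12,0]$. If a block of $x_\star$ vanishes, it vanishes on all of $\mathcal X_f$. Any nonzero $n$ supported on that block then has $\psi(n)=0$.

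By (5), for every $\varepsilon>0$ there is $n_\varepsilon\in n+\mathbb Rx_\star$ with $\psi(n_\varepsilon)=\varepsilon$. Moreover, $\|n_\varepsilon\|\ge\operatorname{dist}(n,\mathbb Rx_\star)>0$. The set
$$\mathcal U=\{z:\langle n_\varepsilon,z-x_\star\rangle>\varepsilon\|z-x_\star\|^2\}$$
is an open ball that misses $\mathcal X_f$. Its radius $\|n_\varepsilon\|/(2\varepsilon)$ exceeds $t$ for small $\varepsilon$. Since $\psi(n_\varepsilon)>0$, some minimizer $a$ has $\langle n_\varepsilon,a-x_\star\rangle>0$. Then $[x_\star,a]$ enters $\mathcal U$, contradicting (3). ∎

### D.3 Proof of Corollary 5.3

(i) The $i$th row of every minimizer has squared norm $A_{ii}$, and $U$ and $-U$ are distinct minimizers. Apply Theorem 5.2 with the first row as one block.

(ii) We use the standard envelope argument. The function $V(\lambda)=\min_xf_\lambda(x)$ is finite and concave on $(0,\infty)^J$, so it is differentiable almost everywhere. If $x$ minimizes $f_\lambda$, then for all $\lambda'$,
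$$V(\lambda')\le f_{\lambda'}(x)=V(\lambda)+\sum_j(\lambda_j'-\lambda_j)\|x^{(j)}\|^2.$$
At a point of differentiability, every minimizer therefore satisfies $\|x^{(j)}\|^2=\partial_jV(\lambda)$. Apply Theorem 5.2 with $x'=x^{(1)}$. ∎

Constancy of the layer norms also appears in Kamber & Parhi (2026), for regularized deep matrix factorization.

### D.4 Proof of Theorem 5.4

Suppose that $f$ is $t$-aligned about $x_\star=(W_\star,a_\star)$. Since $f_\star<\ell(0)$, the vector $y=\Phi(W_\star)a_\star$ is nonzero. Put $n=\Phi(W_\star)^\top y$, so that $\langle n,a_\star\rangle=\|y\|^2>0$.

For $c>0$, the point $(cW_\star,c^{-k}a_\star)$ is a minimizer. Let $p_c$ be the midpoint between it and $x_\star$. The ball of radius $t$ centered at $p_c+(0,tn/\|n\|)$ contains $p_c$. By (2), it contains a minimizer $(W_c,a_c)$.

Let $c\to\infty$. Membership in this ball shows that $2W_c/c\to W_\star$, that $a_c$ stays bounded, and that $\langle n,a_c\rangle\ge\|y\|^2/2$. Hence
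$$(2/c)^k\langle y,\Phi(W_c)a_c\rangle=\langle y,\Phi(2W_c/c)a_c\rangle=\langle n,a_c\rangle+o(1)\ge\tfrac12\|y\|^2+o(1).$$
But $\Phi(W_c)a_c$ lies in the bounded set $\{\ell\le f_\star\}$, so the left side tends to $0$. This is a contradiction. ∎

### D.5 Proof of Proposition 5.5

Take $x_\star=0$, and let $(x,u)$ violate (A1) at radius $t$. By Fact A.1, $\langle\nabla f(u),u\rangle\le0$. So $\|u\|\le R$ and $f(u)\ge f_\star+\Delta$. Since $\langle x-u,u\rangle<0$, we have $t^2<\|x\|^2<t^2+R^2$. The ball $\mathcal B(x,t)$ thus contains a point of norm less than $R^2/(2t)$. Comparing $u$ with this point gives $\Delta\le LR^4/(8t^2)$, which is the stated bound on $t$. ∎

### D.6 Proof of Theorem 5.6

(i) Choose $v$ and $p\in[0,v]$ with $\gamma:=\phi(p)-\phi(v)>0$. Since $\phi$ is continuous and bounded below, there is $K>0$ such that $\phi(s)\ge\phi(p)-\gamma/2-K(s-p)^2$ for all $s$. On the ball of radius $\sqrt{\gamma d/(4K)}$ around $(p,\dots,p)$,
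$$f_d\ge d\phi(p)-\tfrac34\gamma d>f_d(v,\dots,v).$$
This ball is a barrier, and Theorem 4.2 applies.

(ii) We compare the ball problem with its Lagrangian relaxation. That such relaxations become accurate for separable problems is a classical idea (Aubin & Ekeland, 1976). We prove the estimate we need directly.

Put $R=G/\mu$. The set $\mathcal W=\{s\ne0:s\phi'(s)\le0\}$ is a nonempty compact subset of $[-R,R]\setminus\{0\}$, so $\Delta:=\min_{\mathcal W}\phi>0$. Taking $r=-s$ in the definition of $\kappa$ gives $\kappa\ge2\Delta/R^2$ on $\mathcal W$.

Every admissible $Z$ takes a value in $\mathcal W$ and satisfies
$$\mathbb E[\phi'(Z)^2]\le\mathbb E[(\phi'(Z)-\mu Z)^2]\le G^2.$$
Hence $\tau<\infty$. Since $\phi$ is not star-quasiconvex, $s\phi'(s)<0$ for some $s$. Together with $\kappa\le L$, this gives $\tau>0$.

Define
$$T_d:=\sup\left\{\frac{\|\nabla f_d(u)\|}{\max_i\kappa(u_i)}:\ \langle\nabla f_d(u),u\rangle<0\right\}.$$
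Taking $Z$ to be a uniformly random coordinate of $u$ shows that $T_d\le\tau\sqrt d$. Conversely, let an admissible $Z$ take the values $s_j$ with probabilities $p_j$. Give $u$ exactly $\lfloor p_jd\rfloor$ coordinates with value $s_j$ for each $j$, and fill the remaining coordinates with zeros. This $u$ is feasible for large $d$, and $\kappa(0)=0$. It follows that $T_d/\sqrt d\to\tau$. It remains to compare $t_\star(f_d)$ with $T_d$.

*Lower bound.* Let $u$ be feasible for $T_d$. Put $K=\max_i\kappa(u_i)$ and $x=u+\nabla f_d(u)/K$. Summing the inequalities that define $\kappa$ gives
$$f_d(z)\ge f_d(u)+\tfrac K2\big(\|x-u\|^2-\|x-z\|^2\big)\quad\text{for all }z.$$
So $u\in\operatorname{brox}^t_{f_d}(x)$ for $t=\|\nabla f_d(u)\|/K$, and this pair violates (A1). By Theorem 3.1, $t_\star(f_d)\ge T_d$.

*Upper bound.* Fix $\theta\in(0,1)$, and put $A=2R/(1-\theta)$ and $K_0=\Delta/R^2$. Suppose that $(x,u)$ violates (A1) at a radius $t$ with $t>4R$ and $t^2\ge LR^4/(4\Delta)$. Write $g=x-u$. Then $\langle g,u\rangle<0$, and $\nabla f_d(u)=Kg$ with $K$ as in Fact A.1.

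**Step 1: the multiplier is bounded below.** Choose $i$ with $g_iu_i<0$. Then $u_i\in\mathcal W$. Let $u'$ be $u$ with this coordinate set to zero. We have
$$f_d(u')\le f_d(u)-\Delta,\qquad\|\nabla f_d(u')\|\le Kt,\qquad\|x-u'\|^2\le t^2+R^2.$$
Some $z\in\mathcal B(x,t)$ lies within $R^2/(2t)$ of $u'$. By smoothness,
$$f_d(u)\le f_d(z)\le f_d(u)-\Delta+\frac{KR^2}{2}+\frac{LR^4}{8t^2}.$$
The last term is at most $\Delta/2$, so $K\ge K_0$. In particular, $\|g\|=t$.

**Step 2: bounded coordinates.** Let $|u_i|\le A$, so that $|g_i|\le LA/K_0$. Put $\beta=(4R+2LA/K_0)/t$. For $|r|\le4R$, let $u'=u+re_i$. Since $\|x-u'\|^2=t^2+r(r-2g_i)$, there is a point $z$ with $\|z-x\|=t$ and $\|z-u'\|\le\beta|r|$.

The function $\mathcal L=f_d+\frac K2\|\cdot-x\|^2$ is $(L+K)$-smooth and has $\nabla\mathcal L(u)=0$. Thus $\|\nabla\mathcal L(u')\|\le(L+K)|r|$. As $u$ and $z$ lie on the same sphere around $x$,
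$$\mathcal L(u)\le\mathcal L(z)\le\mathcal L(u')+(L+K)\big(\beta+\tfrac12\beta^2\big)r^2.$$
Expanding $\mathcal L(u')-\mathcal L(u)$ and using $K\ge K_0$, we obtain
$$\phi(u_i+r)-\phi(u_i)-\phi'(u_i)r\ge-\tfrac12K(1+\varepsilon_t)r^2,\qquad\varepsilon_t:=\Big(1+\frac L{K_0}\Big)(2\beta+\beta^2).$$
For $|r|>4R$, the left side is at least $\frac\mu2r^2-2G|r|\ge0$. Hence $\kappa(u_i)\le K(1+\varepsilon_t)$. For these coordinates, set $\tilde u_i=u_i$.

**Step 3: large coordinates.** If $|u_i|>A$, let $\tilde u_i$ minimize the coercive function $s\mapsto\phi(s)-\theta\phi'(u_i)s$. Then $\kappa(\tilde u_i)=0$ and $\phi'(\tilde u_i)=\theta\phi'(u_i)$. Also,
$$\mu|\tilde u_i|\le\theta\mu|u_i|+2G\le\mu|u_i|.$$
Since $u_i\phi'(u_i)>0$, it follows that $\tilde u_i\phi'(\tilde u_i)\le u_i\phi'(u_i)$.

**Step 4: conclusion.** The vector $\tilde u$ satisfies
$$\langle\nabla f_d(\tilde u),\tilde u\rangle\le K\langle g,u\rangle<0,\qquad\|\nabla f_d(\tilde u)\|\ge\theta Kt,\qquad\max_i\kappa(\tilde u_i)\le K(1+\varepsilon_t).$$
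Hence $T_d\ge\theta t/(1+\varepsilon_t)$. Now $\varepsilon_t\to0$ as $t\to\infty$, uniformly in $d$. So there is $t_\theta$, independent of $d$, such that every radius at which (A1) fails is at most $\max\{t_\theta,T_d/\theta^2\}$. Therefore
$$T_d\le t_\star(f_d)\le\max\{t_\theta,\,T_d/\theta^2\}.$$
Divide by $\sqrt d$, let $d\to\infty$, and then let $\theta\uparrow1$. ∎
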